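# Diffusion Paths as Brownian Motion plus a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many corners a random polygon needs if adding it to a Brownian motion is to produce a given diffusion exactly. The diffusion lives in $\mathbf R^d$ and has unit diffusion coefficient, and its drift has bounded continuous first and second derivatives. For a gradient drift and a short time horizon, one corner is enough: $X_s=W_s+\zeta\,(s\wedge\tau)$, where $W$ is a Brownian motion and $(\zeta,\tau)$ depends on its whole path. On any finite horizon, the number of corners can be bounded by a constant if and only if the drift is a gradient. It can always be made a.s. finite, and it can have finite mean if and only if the curl of the drift, evaluated along the diffusion, has mean zero at every time.

**Keywords** Coupling · Exact simulation · Gradient drift · Lévy–Ciesielski expansion

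**AMS Subject Classification** 60J60 · 60G15 · 65C05

## 1 Introduction

This paper studies how simply a Brownian path can be altered so that it becomes an exact diffusion path. Let $X$ solve the stochastic differential equation

$$dX_s=\alpha(X_s)\,ds+dB_s,\qquad X_0=x,\quad s\in[0,t],\tag{1}$$

where $B$ is a Brownian motion in $\mathbf R^d$. Write $\mathbb Q$ for the law of $X$ and $\mathbb W$ for Wiener measure started at $x$. Except in Example 2, we assume:

**(C)** $\alpha\in C^2$, and its first and second derivatives are bounded.

Define

$$\Omega_{ab}=\partial_a\alpha_b-\partial_b\alpha_a,\qquad \phi=\tfrac12\big(|\alpha|^2+\operatorname{div}\alpha\big).$$

The matrix $\Omega$ is the curl of the drift. It vanishes identically exactly when $\alpha=\nabla A$ for some $A$, as is always the case for $d=1$. For such drifts, the formulae of Girsanov and Itô give

$$\frac{d\mathbb Q}{d\mathbb W}(\omega)=\exp\Big\{A(\omega_t)-A(x)-\int_0^t\phi(\omega_s)\,ds\Big\}.\tag{2}$$

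Our question is suggested by Theorem 2 of Beskos et al. (2008). When $\phi$ in Eq. 2 is bounded, their Wiener–Poisson factorisation supplies a finite random skeleton, given which $X$ is a concatenation of Brownian bridges. Keep the skeleton times and the bridge fluctuations, but replace the skeleton values by those of an independent Brownian motion. The result is a Brownian motion $W$ for which $X-W$ is a *polygon*, that is, a continuous function with finitely many linear pieces. How many corners are really needed, and for which drifts is this possible at all?

By a *coupling* we mean any pair $X\sim\mathbb Q$, $W\sim\mathbb W$ on one probability space. No adaptedness is required. Let $N$ be the number of corners of $X-W$ in $(0,t)$, with $N=\infty$ if $X-W$ is not a polygon. Under (C) we prove the following.

1. If $\alpha$ is a gradient and $t$ is small enough, depending on $\alpha$ and $x$, there is a coupling with
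$$X_s=W_s+\zeta\,(s\wedge\tau),\qquad s\in[0,t],\tag{3}$$
for a random vector $\zeta$ and a random time $\tau$ (Theorem 3). The diffusion is thus a Brownian motion plus a constant drift which is switched off once.
2. For any $x$ and $t$, there is a coupling with $N$ bounded by a constant if and only if $\alpha$ is a gradient (Theorems 4 and 5).
3. For any $x$ and $t$, there is a coupling with $N<\infty$ a.s. There is one with $E[N]<\infty$ if and only if $E[\Omega(X_s)]=0$ for all $s\le t$ (Theorem 6).

The closest earlier results that we know are of two kinds. The case $N=0$ concerns diffusions whose bridges are Brownian bridges, studied by Benjamini and Lee (1997). It is governed by the reciprocal characteristics of Clark (1991); see also Roelly and Thieullen (2005).

The second kind comes from exact simulation. For gradient drifts with bounded $\phi$, the algorithms of Beskos and Roberts (2005) and Beskos et al. (2006) bound $N$ by the size of the skeleton, which is in general an unbounded random variable. Unbounded $\phi$, as for the Ornstein–Uhlenbeck process, is treated by Beskos et al. (2008), Chen and Huang (2013) and Pollock et al. (2016). There the path between skeleton points is a *conditioned* Brownian motion, so the argument above does not apply. Blanchet and Zhang (2020) sample finite-dimensional distributions without a gradient assumption, and Blanchet et al. (2026) do so at finite expected cost for bounded, uniformly elliptic coefficients. Results 2 and 3 show that the curl remains an obstruction when the whole path has to be matched with a Brownian one.

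Section 2 reduces Eq. 3 to a decomposition of the density. Section 3 constructs the decomposition, and Section 4 extends the result to arbitrary horizons. Section 5 treats non-gradient drifts, and Section 6 records some limitations. The letters $C,c$ denote positive constants which may change from line to line.

## 2 One-Point Decompositions of a Density

We work with a general Gaussian reference law on $\mathcal C=C([0,1];\mathbf R^d)$. Let $\mathbb G$ be the law of a continuous centred Gaussian process whose coordinates are independent with common covariance $K$. Let $\mu$ be a probability measure on $[0,1]$, and assume:

**(K)** $|K(s,u)|\le K(s,s)\le1$ for all $s,u$, and $K(s,s)>0$ for $\mu$-a.e. $s$.

The inner product and norm of $H=L^2(\mu;\mathbf R^d)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. When $K(s,s)>0$, put

$$e_s=\frac{K(s,\cdot)}{K(s,s)},\qquad \omega^{s,z}=\omega+(z-\omega_s)e_s,\qquad E_sF(\omega)=\int F(\omega^{s,z})\,\gamma_s(dz),$$

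where $\gamma_s=\mathcal N(0,K(s,s)I_d)$. The path $\omega^{s,z}$ takes the value $z$ at time $s$, and $|e_s|\le1$. Under $\mathbb G$, the path $\omega^{s,0}$ is independent of $\omega_s$, so $E_s$ is conditional expectation given $\omega^{s,0}$. For Brownian motion, $e_s$ is a polygon with at most one corner.

**Definition 1** A *one-point decomposition* of $F:\mathcal C\to\mathbf R$ is a $\mu\otimes\mathbb G$-integrable function $u_s(\omega)$ such that, almost everywhere,

$$E_su_s=0,\qquad \int u_s\,\mu(ds)=F.$$

Let $G$ be a probability density with respect to $\mathbb G$. Suppose that $G-1$ has a one-point decomposition whose negative part satisfies

$$\int u_s^-(\omega)\,\mu(ds)\le1\qquad\text{for }\mathbb G\text{-a.e. }\omega.\tag{4}$$

Then a proposal from $\mathbb G$ can be corrected in a single move.

**One-Point Correction**

1. Draw $W\sim\mathbb G$.
2. With probability $1-\int u_s^-(W)\,\mu(ds)$, output $X=W$ and stop.
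3. Otherwise draw $\tau$ from the law proportional to $u_s^-(W)\,\mu(ds)$.
4. Draw $Z$ from the law proportional to $u_\tau^+(W^{\tau,z})\,\gamma_\tau(dz)$, and output $X=W^{\tau,Z}$.

**Theorem 1** *Under Eq. 4, the output has law $G\,d\mathbb G$.*

*Proof* Let $m_s=E_su_s^+=E_su_s^-$. At step 4 we have $0<m_\tau(W)<\infty$ a.s. For bounded measurable $g$, with $0/0=0$,

$$E[g(X)]=\int g\,\Big(1-\int u_s^-\mu(ds)\Big)d\mathbb G+\iint u_s^-\,\frac{E_s(gu_s^+)}{m_s}\,d\mathbb G\,\mu(ds).$$

Conditioning on $\omega^{s,0}$ turns the last term into $\iint gu_s^+\,d\mathbb G\,\mu(ds)$. The total is $\int g\,(1+\int u_s\mu(ds))\,d\mathbb G=\int gG\,d\mathbb G$. □

## 3 The One-Corner Construction

The left side of Eq. 4 is at least $(1-G)^+$, so the room to spare is only $\min(1,G)$. For the Ornstein–Uhlenbeck process this is extremely small on large paths. We therefore decompose $G-1$ in two stages. The first moves mass inwards and leaves a remainder with Gaussian decay. The second decomposes the remainder while preserving such decay.

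### 3.1 Some Auxiliary Results

Here and in Theorem 2, constants depend on $d$ alone. In particular they do not depend on $K$ or $\mu$.

Call a Borel function $F:\mathcal C\to\mathbf R$ *regular* if it has directional derivatives of the form $\partial_hF(\omega)=\langle\nabla F(\omega),h\rangle$ for all $\omega,h\in\mathcal C$, with $\nabla F(\omega)\in H$, and if $|F|+\|\nabla F\|$ is bounded on $\|\cdot\|$-bounded sets. Put

$$[F]_a=\sup_\omega\big(|F(\omega)|+\|\nabla F(\omega)\|\big)e^{-a\|\omega\|^2}.$$

**Proposition 1** *Let $F$ be regular with $[F]_{1/16}\le1$. There are a regular $R$ and a one-point decomposition $w$ of $F-R$ such that*

$$[R]_{-1/36}\le C,\qquad \int w_s^-\,\mu(ds)\le F^-+Ce^{-\|\omega\|^2/36}.$$

*Proof* We assign the mass $F(\omega)$ to times at which $\omega$ is comparatively large. Let $\rho(y)$ equal $0$ for $y\le0$, $y^2/2$ for $0\le y\le1$, and $y-1/2$ for $y\ge1$. Define

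$$n_s(\omega)=\rho\big(1+|\omega_s|^2-\tfrac12\|\omega\|^2\big),\qquad D=\int n_s\,\mu(ds),\qquad q_s=Fn_s/D.$$

Since $\rho(y)\ge y-1/2$, we have $D\ge1/2$. Also $\int q_s\,\mu(ds)=F$ and $\int q_s^-\mu(ds)=F^-$.

Let $\eta=\omega^{s,z}$, and let $k\in\mathcal C$ satisfy $k_s=0$. Both $q_s(\eta)$ and $\partial_kq_s(\eta)$ vanish unless

$$\|\eta\|^2\le2+2|z|^2.\tag{5}$$

We have $n_s(\eta)\le1+|z|^2$, $|\partial_kn_s(\eta)|\le\|\eta\|\|k\|$ and $|\partial_kD(\eta)|\le3\|\eta\|\|k\|$. Hence, under Eq. 5,

$$|q_s(\eta)|\le C(1+|z|)^3e^{|z|^2/8},\qquad|\partial_kq_s(\eta)|\le C(1+|z|)^3e^{|z|^2/8}\|k\|.$$

As $\omega=\eta+(\omega_s-z)e_s$, Eq. 5 also implies $\|\omega\|^2\le6+9|z|^2+3|\omega_s|^2$. So both bounds hold for every $z$ after their right sides are multiplied by

$$\exp\big\{(6+9|z|^2+3|\omega_s|^2-\|\omega\|^2)/36\big\}.$$

The resulting factor $(1+|z|)^3e^{3|z|^2/8}$ has uniformly bounded $\gamma_s$-integral, because $K(s,s)\le1$. Moving $\omega$ in a direction $h$ moves $\eta$ in the direction $k=h-h_se_s$, and $\|k\|\le\|h\|+|h_s|$. By dominated convergence,

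$$|E_sq_s|\le Ce^{|\omega_s|^2/12-\|\omega\|^2/36},\qquad|\partial_hE_sq_s|\le Ce^{|\omega_s|^2/12-\|\omega\|^2/36}(\|h\|+|h_s|).$$

Now put

$$r_s(\omega)=\frac{e^{-|\omega_s|^2}}{\int e^{-|z|^2}\gamma_s(dz)}\;E_sq_s(\omega).$$

The denominator is at least $3^{-d/2}$. Thus $E_sr_s=E_sq_s$ and

$$|r_s|\le Ce^{-\|\omega\|^2/36},\qquad|\partial_hr_s|\le Ce^{-\|\omega\|^2/36}(\|h\|+|h_s|).$$

Since $\int|h_s|\,\mu(ds)\le\|h\|$, the choices $R=\int r_s\,\mu(ds)$ and $w_s=q_s-r_s$ have the stated properties. □

The next proof applies the Gaussian rotation argument of Maurey and Pisier (see Pisier 1986) to a narrower Gaussian law.

**Proposition 2** *Let $R$ be regular, with $\int R\,d\mathbb G=0$ and $[R]_{-1/36}\le1$. Then $R$ has a one-point decomposition $v$ with*

$$\int|v_s|\,\mu(ds)\le Ce^{-\|\omega\|^2/100}.$$

*Proof* Set $\kappa=1/72$ and $f=e^{\kappa\|\omega\|^2}R$, so that $\|\nabla f\|\le C$. Let $\eta$ have law proportional to $e^{-\kappa\|\eta\|^2}\mathbb G(d\eta)$. Then $E[f(\eta)]=0$ and $E\|\eta\|\le C$. Define

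$$(L\omega)_s=\omega_s+2\kappa\int K(s,u)\,\omega_u\,\mu(du).$$

On $H$ this operator is self-adjoint, with spectrum in $[1,2]$. The map $\omega\mapsto L^{-1}\nabla f(\omega)$ is Borel into the separable space $H$, so it has a jointly Borel representative $a(s,\omega)$.

Put $Y_\theta=\omega\cos\theta+\eta\sin\theta$ and $Z_\theta=\omega\sin\theta-\eta\cos\theta$, and define

$$v_s(\omega)=e^{-\kappa\|\omega\|^2}\int_0^{\pi/2}E\big[a(s,Y_\theta)\cdot(LZ_\theta)_s\big]\,d\theta.$$

Since $dY_\theta/d\theta=-Z_\theta$,

$$\int v_s\,\mu(ds)=e^{-\kappa\|\omega\|^2}E\int_0^{\pi/2}\langle\nabla f(Y_\theta),Z_\theta\rangle\,d\theta=e^{-\kappa\|\omega\|^2}E[f(\omega)-f(\eta)]=R.$$

By the Cauchy–Schwarz inequality in $H$, these integrals converge absolutely and $\int|v_s|\,\mu(ds)\le C(1+\|\omega\|)e^{-\kappa\|\omega\|^2}$. This gives the required bound.

It remains to show that $E_sv_s=0$. The logarithmic gradient in $z$ of the density of $e^{-\kappa\|\omega^{s,z}\|^2}\gamma_s(dz)$ is $-(L\omega^{s,z})_s/K(s,s)$. Moreover, for some $z_0(\omega)$,

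$$(L\omega^{s,z})_s=c_s\,(z-z_0(\omega)),\qquad c_s=1+2\kappa K(s,s)\int e_s^2\,d\mu.$$

So this measure is proportional to $\mathcal N(z_0(\omega),c_s^{-1}K(s,s)I_d)$, whose covariance does not depend on $\omega$.

To compute $E_sv_s$, fix $\theta$, $\omega^{s,0}$ and $\eta^{s,0}$, and integrate first over $y=\omega_s-z_0(\omega)$ and $y'=\eta_s-z_0(\eta)$. After normalisation these are independent centred Gaussian vectors with the same covariance. The path $Y_\theta$ depends on them only through $y\cos\theta+y'\sin\theta$. The vector $(LZ_\theta)_s=c_s(y\sin\theta-y'\cos\theta)$ is centred and independent of that combination. The integral therefore vanishes. □

### 3.2 Construction of the Coupling

**Theorem 2** *There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Assume (K). Let $V$ be regular, let $G=e^{-V}$ be a probability density with respect to $\mathbb G$, and suppose that*

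$$\|\nabla V(\omega)\|\le\varepsilon_0(1+\|\omega\|)\qquad\text{for all }\omega.$$

*Then there are $W\sim\mathbb G$, $X\sim G\,d\mathbb G$ and random $(\zeta,\tau)\in\mathbf R^d\times[0,1]$ with $X=W+\zeta K(\tau,\cdot)$.*

*Proof* Write $\varepsilon=\varepsilon_0\le1/4$. Integration along a ray gives $|V(\omega)-V(0)|\le\varepsilon(1+\|\omega\|^2)$. By Jensen's inequality, $\int e^{\varepsilon\|\omega\|^2}d\mathbb G\le(1-2\varepsilon)^{-d/2}$. Since $V(0)=\log\int e^{V(0)-V}d\mathbb G$, it follows that $|V(0)|\le C\varepsilon$. Hence $|V|\le C\varepsilon(1+\|\omega\|^2)$, and for small $\varepsilon$,

$$[G-1]_{1/16}\le C\varepsilon,\qquad\min(1,G)\ge\tfrac12e^{-\|\omega\|^2/100}.$$

Apply Proposition 1 to a multiple of $G-1$. The remainder $R$ has mean zero, because both $G-1$ and $G-1-R$ do. Apply Proposition 2 to a multiple of $R$. Then $u=w+v$ is a one-point decomposition of $G-1$, and for small $\varepsilon$,

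$$\int u_s^-\,\mu(ds)\le(1-G)^++C\varepsilon e^{-\|\omega\|^2/100}\le(1-G)^++\min(1,G)=1.$$

Theorem 1 completes the proof, with $\zeta=0$ if the correction stops at step 2. □

**Theorem 3** (One corner) *Assume (C) and $\alpha=\nabla A$. There is $c=c(\alpha)>0$ such that a coupling satisfying Eq. 3 exists whenever $t\le c(1+|x|)^{-2}$. If $\nabla\phi(x)\ne0$, no coupling has $N=0$ a.s., whatever the value of $t$.*

*Proof* Write $X_{ts}=x+\sqrt t\,\omega_s$ for $s\in[0,1]$. Take $K(s,u)=s\wedge u$ and $\mu=\frac12(\mathrm{Leb}+\delta_1)$. By Eq. 2, the path $\omega$ has density $e^{-V}$ with

$$V(\omega)=A(x)-A(x+\sqrt t\,\omega_1)+t\int_0^1\phi(x+\sqrt t\,\omega_s)\,ds.$$

The gradient of $V$ equals $2t^{3/2}\nabla\phi(x+\sqrt t\,\omega_s)$ at $s<1$, and $-2\sqrt t\,\alpha(x+\sqrt t\,\omega_1)$ at $s=1$. Under (C), both $\alpha$ and $\nabla\phi$ grow at most linearly. Thus, for $t\le1$,

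$$\|\nabla V(\omega)\|\le C(\alpha)\sqrt t\,(1+|x|)(1+\|\omega\|),$$

and Theorem 2 applies.

If $N=0$ a.s., then $s\mapsto E[X_s]$ is affine. Its second derivative at $0$ is $\mathcal L\alpha(x)$, where $\mathcal L=\frac12\Delta+\alpha\cdot\nabla$. For a gradient drift, $\mathcal L\alpha=\nabla\phi$. □

To see the strength of Eq. 3, split $[0,t]$ into any number of intervals and form the second difference of $X$ over each. At most one of these differs from the corresponding second difference of $W$, and the latter are independent Gaussian vectors. This holds for all partitions simultaneously.

### 3.3 Examples

**Example 1** For the scalar Ornstein–Uhlenbeck drift $\alpha(u)=-u$, Theorem 3 applies although $\phi$ is unbounded. The restriction to short horizons is necessary. Each $X_s$ has variance at most $1/2$, so the Gaussian variable $X_{10i}-2X_{10i+5}+X_{10i+10}$ has variance at most $8$. For $W$ the variance is $10$. In any coupling the two variables differ with probability at least some absolute $c>0$, and then $X-W$ is not linear on $[10i,10i+10]$. Hence $E[N]\ge c\lfloor t/10\rfloor$.

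**Example 2** Some growth condition is also necessary. Let $d=1$, $x=0$ and $\alpha(u)=-u^3$, which violates (C). In the $L^2[0,t]$ norm, Eq. 2 gives $P[\|X\|\ge r]\le Ce^{-cr^6}$. Suppose that $N\le n$ a.s. Choose a multiple $f$ of $s\mapsto s^2$ at distance at least $2$ from all polygons with at most $n$ corners. Then $\|W-rf\|\le r$ forces $\|X\|\ge r$. By the Cameron–Martin formula the first event has probability at least $ce^{-Cr^2}$ for $r\geq 1$, a contradiction for large $r$.

## 4 Extensions

### 4.1 Arbitrary Time Horizons

Translation and Brownian scaling preserve (C), the gradient property and $N$. In proofs for fixed $x$ and $t$ we may therefore take $x=0$ and $t=1$. Gronwall's inequality then gives

$$\sup_s|X_s|\le C\big(1+\sup_s|B_s|\big).\tag{6}$$

**Theorem 4** *Assume (C) and $\alpha=\nabla A$. For every $x$ and $t$ there are an integer $m$ and a coupling in which $X-W$ is a polygon with at most one corner outside $\{it/m:0<i<m\}$. In particular, $N\le m$.*

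*Proof* Take $\mu=\mathrm{Leb}$. Write a path as $\pi+b$, where $\pi$ is its linear interpolation at the times $i/m$, and put $\beta=\sqrt m\,b$. Under $\mathbb W$, the paths $\pi$ and $\beta$ are independent. The law $\mathbb G$ of $\beta$ has covariance

$$K(s,u)=\big(m(s\wedge u)-i\big)\big(i+1-m(s\vee u)\big)$$

when $s,u\in[i/m,(i+1)/m]$, and zero for times in different cells. This satisfies (K).

Let $E_\pi$ denote integration over $\pi$ under $\mathbb W$. Under $\mathbb Q$, the density of $\beta$ is

$$e^{-V(\beta)}=E_\pi\big[e^{\Psi(\pi,b)}\big],\qquad\Psi(\pi,b)=A(\pi_1)-A(0)-\int_0^1\phi(\pi_s+b_s)\,ds.$$

We check the hypothesis of Theorem 2, with constants independent of $m$.

By Eq. 6, fix $\delta>0$ with $E[e^{6\delta\|X\|^2}]<\infty$. The linear growth of $\nabla\phi$ gives

$$|\Psi(\pi,b)-\Psi(\pi,0)|\le C\|b\|(1+\|\pi\|+\|b\|)\le\delta\|\pi\|^2+C(1+\|b\|^2).\tag{7}$$

The event $\{\|b\|^2\le d\}$ has $\mathbb W$-probability at least $3/4$. On it,

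$$\Psi(\pi,0)+2\delta\|\pi\|^2\le\Psi(\pi,b)+6\delta\|\pi+b\|^2+C.$$

Exponentiating and integrating over this event yields $E_\pi[e^{\Psi(\pi,0)+2\delta\|\pi\|^2}]\le C$. By Eq. 7 again, for every $b\in\mathcal C$,

$$E_\pi\big[e^{\Psi(\pi,b)+\delta\|\pi\|^2}\big]\le e^{C(1+\|b\|^2)}.$$

Since $A$ and $\phi$ grow at most quadratically, Jensen's inequality gives $E_\pi[e^{\Psi(\pi,b)}]\ge e^{-C(1+\|b\|^2)}$. Let $E^b$ denote expectation over $\pi$ with weight proportional to $e^{\Psi(\pi,b)}$. The last two bounds imply

$$\delta E^b\|\pi\|^2\le\log E^b\big[e^{\delta\|\pi\|^2}\big]\le C(1+\|b\|^2).$$

They also show, with Eq. 7, that $V$ is regular and may be differentiated under the integral. Therefore

$$\|\nabla V(\beta)\|=m^{-1/2}\big\|E^b[\nabla\phi(\pi+b)]\big\|\le Cm^{-1/2}(1+\|\beta\|).$$

For large $m$, Theorem 2 couples the two laws of $\beta$ so that the difference is $\zeta K(\tau,\cdot)$. Complete each path by drawing $\pi$ from its conditional law, under $\mathbb Q$ or $\mathbb W$ respectively. All corners of the difference lie on the grid or at $\tau$. □

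### 4.2 Diffusion Bridges

Suppose in addition that $\Gamma=\sup|\nabla\phi|<\infty$, as for $\alpha=\sin$. Write the diffusion bridge from $y$ to $y'$ in time $h$ as $y+s(y'-y)+\sqrt h\,\omega_s$, $s\in[0,1]$. Relative to the standard Brownian bridge, $\omega$ has a density $e^{-V}$ with $\|\nabla V\|\le h^{3/2}\Gamma$, where $\mu=\mathrm{Leb}$. If $h^{3/2}\Gamma\le\varepsilon_0$, Theorem 2 shows that the diffusion bridge is a Brownian bridge plus a polygon with at most one corner, whatever the end points.

The formulae of Section 3 are jointly measurable in $(y,y')$. We may thus draw $X$ on an equally spaced grid, apply this coupling independently in each cell, and attach the resulting Brownian bridges to an independent Brownian skeleton. This gives a coupling with

$$N\le1+2t\,(\Gamma/\varepsilon_0)^{2/3}\qquad\text{for all }x\text{ and }t.$$

## 5 Non-gradient Drifts

Define

$$\Theta=\int_0^t\big|E[\Omega(X_s)]\big|\,ds.$$

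This quantity is invariant under translation and Brownian scaling, so in all proofs we again take $x=0$ and $t=1$.

### 5.1 Some Auxiliary Results

For $0<\ell\le1$ consider the seminorm

$$M_\ell(\omega)=\sup_{0\le u<v\le1}\frac{|\omega_v-\omega_u|}{\sqrt{v-u+\ell}}.$$

Each $[u,v]$ lies in an interval of length at most $2(v-u+\ell)$ with end points in $\ell\mathbf Z$. At most $C\ell^{-2}$ such intervals are needed. The reflection principle gives

$$P[M_\ell(B)>r]\le C\ell^{-2}e^{-r^2/C}.\tag{8}$$

By Eq. 6, $M_\ell(X)\le C(1+M_\ell(B))$, so the same bound holds for $X$.

A dyadic interval $I\subset[0,1]$ has *level* $j$ if $|I|=2^{-j}$, and its left end point is $s_I$. Let $h_I$ equal $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. Put

$$\Lambda_I(s)=\int_0^sh_I(u)\,du,\qquad\xi_I(\omega)=\int h_I\,d\omega\in\mathbf R^d.$$

A continuous path from $0$ has the Lévy–Ciesielski expansion $\omega_s=s\omega_1+\sum_I\xi_I(\omega)\Lambda_I(s)$. It is a Brownian motion exactly when $\omega_1$ and the $\xi_I$ are independent standard Gaussian vectors. Changing one coefficient adds a polygon with at most three corners.

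The next result is a localised form of the duality formula of Roelly and Thieullen (2005). We include the usual Girsanov proof. Superscripts denote coordinates.

**Proposition 3** *Let $\varphi$ be a $C^1$ function of finitely many coefficients, with $|\varphi|\le2$ and bounded derivatives. Fix $I$ and $a$, and put*

$$U(\omega)=\varphi(\omega)\sum_b\Omega_{ab}(\omega_{s_I})\int\Lambda_I\,d\omega^b.$$

*Then, uniformly in $\varphi$ and $I$,*

$$E\Big[\Big(\xi_I^a\varphi-\frac{\partial\varphi}{\partial\xi_I^a}\Big)(X)\Big]=E[U(X)]+O(|I|^{3/2}).$$

*Proof* Let $\mathbf e_a$ be the $a$th unit vector. The process $X+\epsilon\Lambda_I\mathbf e_a$ solves Eq. 1 with $dB$ replaced by $dB+k^\epsilon ds$, where

$$k^\epsilon=\epsilon h_I\mathbf e_a+\alpha(X)-\alpha(X+\epsilon\Lambda_I\mathbf e_a)$$

is bounded and adapted. By Girsanov's theorem and uniqueness in law,

$$E\Big[\varphi(X+\epsilon\Lambda_I\mathbf e_a)\exp\Big\{-\int k^\epsilon\cdot dB-\tfrac12\int|k^\epsilon|^2ds\Big\}\Big]=E[\varphi(X)].$$

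Differentiate at $\epsilon=0$, and use $\xi_I^a(X)=\int h_I\,dB^a+\int h_I\alpha_a(X)\,ds$. The left side of the claim becomes $E[\varphi(X)S]$, where

$$S=\int h_I\alpha_a(X)\,ds+\int\Lambda_I\,\partial_a\alpha(X)\cdot dB.$$

Itô's formula for $\Lambda_I\alpha_a(X)$ gives

$$S=\sum_b\int\Lambda_I\Omega_{ab}(X)\,dB^b-\int\Lambda_I\,\mathcal L\alpha_a(X)\,ds.$$

Now $\Lambda_I$ is supported on $I$ and bounded by $|I|^{1/2}$, and $\Omega$ is bounded and Lipschitz. So each of the following changes $S$ by $O(|I|^{3/2})$ in $L^2$: dropping the last integral, freezing $\Omega$ at $X_{s_I}$, and replacing $dB$ by $dX$. □

We also need a standard fact about couplings. Write $d_{TV}$ for total variation distance.

**Proposition 4** *Let $\Delta$ be a Borel metric, possibly infinite, on a Polish space. Given a coupling $(Y,Y')$ of laws $\nu,\nu'$, there is another for which $E[\Delta(Y,Y')]$ is no larger and $P[Y\ne Y']=d_{TV}(\nu,\nu')$.*

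*Proof* Let $\Pi$ be the transition kernel of the given coupling. Put $\nu_0=\nu\wedge\nu'$ and $p=d\nu_0/d\nu'$. Leave the mass $\nu_0$ in place. Move the mass $\sigma_0=\nu-\nu_0$ repeatedly by $\Pi$, continuing after an arrival at $y$ with probability $p(y)$.

The successive departure measures satisfy $\sigma_{k+1}=p\cdot(\sigma_k\Pi)$. By induction, $\sum_{k\le n}\sigma_k\le\sigma_0+p\nu'=\nu$ for every $n$. Hence the motion stops a.s., and by the triangle inequality its cost is at most that of the given coupling. The final measure is at most $(1-p)\nu'=\nu'-\nu_0$ and has the same mass, so the two are equal. □

### 5.2 Necessity of the Gradient Condition

We test the coupling on paths with small, rapid loops at many frequencies, a familiar device in rough path theory (see Friz and Hairer 2014). The areas swept at different frequencies add up, whereas each corner affects essentially one frequency.

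**Theorem 5** *Assume (C). If, for some $x$ and $t$, there is a coupling with $N$ bounded by a constant, then $\alpha$ is a gradient.*

*Proof* Suppose that $N\le n$ a.s. and $\Omega\not\equiv0$. Wiener measure has full support. After relabelling coordinates, there is therefore $\delta>0$ with

$$P\Big[\int_0^1\Omega_{12}(W_s)\,ds>\delta\Big]>0.\tag{9}$$

Fix an integer $J$. For large $k$ put $\lambda=\log k$, $\ell=1/(2^Jk)$, $M=M_\ell$, and

$$g(s)=\sum_{j=1}^J2^{-j/2}\big(\cos(2^js)-1,\ \sin(2^js),\ 0,\dots,0\big),\qquad f(s)=\lambda k^{-1/2}g(ks).$$

Below, $C$ does not depend on $J$, $k$ or $n$.

Summing geometric series gives $|g(s+r)-g(s)|\le C\min(\sqrt r,2^{J/2}r)$. Hence

$$|f(s+r)-f(s)|\le C\lambda\,r/\sqrt{r+\ell},\qquad M(f)\le C\lambda.$$

Let $F(\omega)=\int f'\cdot d\omega$, defined pathwise by integration by parts. A linear piece of $X-W$ on $[u,v]$ contributes to $F(X-W)$ the inner product of its increment with $(f(v)-f(u))/(v-u)$. So, with $\sigma=C\lambda(n+1)$,

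$$F(X)-F(W)\le\sigma M(X-W)\le\sigma M(X)+\sigma M(W).$$

Thus $E[e^{F(X)-\sigma M(X)}]\le E[e^{F(W)+\sigma M(W)}]$. Writing $G=d\mathbb Q/d\mathbb W$ and applying the Cameron–Martin formula to both sides,

$$E\big[G(W+f)\,e^{-\sigma M(W+f)}\big]\le E\big[e^{\sigma M(W+f)}\big].\tag{10}$$

Now let $k\to\infty$, so that $f\to0$ uniformly. By Girsanov's formula,

$$\log G(W+f)=\int\alpha(W+f)\cdot dW-\tfrac12\int|\alpha(W+f)|^2ds+\int\alpha(W+f)\cdot f'\,ds.$$

The first two terms are bounded in probability. By Taylor's formula the third is

$$\int\alpha(W)\cdot f'\,ds+\lambda^2\sum_{a,b}\int\partial_a\alpha_b(W_s)\,(g_ag_b')(ks)\,ds+O_J(\lambda^3k^{-1/2}).$$

Here the first integral tends to zero in probability, by integration by parts and Itô's formula. The periodic functions $g_1g_2'$ and $g_2g_1'$ have means $J/2$ and $-J/2$, and each $g_ag_a'$ has mean zero. By the Riemann–Lebesgue lemma,

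$$\lambda^{-2}\log G(W+f)\to\frac J2\int_0^1\Omega_{12}(W_s)\,ds\qquad\text{in probability}.$$

Since $\log(1/\ell)=o(\lambda^2)$, Eq. 8 gives $P[M(W)\le\lambda]\to1$. By Eq. 9, the left side of Eq. 10 is therefore at least

$$\exp\big\{\lambda^2\big(J\delta/2-C(n+1)-o(1)\big)\big\}.$$

By Eq. 8 again, the right side is at most

$$C\ell^{-2}e^{C\sigma\lambda+C\sigma^2}\le\exp\big\{\lambda^2\big(C(n+1)^2+o(1)\big)\big\}.$$

Hence $J\delta\le C(n+1)^2$ for every $J$, which is impossible. □

### 5.3 The Expected Number of Corners

**Theorem 6** *Assume (C), and fix $x$ and $t$.*

1. *There is a coupling with $N<\infty$ a.s. and $E[N\wedge n]\le C(1+\Theta\log n)$ for all $n\ge1$.*
2. *If $\Theta>0$, every coupling has $E[N\wedge n]\ge c\log n/\log\log n$ for all large $n$.*

*In particular, a coupling with $E[N]<\infty$ exists if and only if $\Theta=0$.*

The proof of part 1 couples the coefficients one at a time, in the manner of Marton (1996). We condition on the *finer* coefficients. These reveal little about the position of the path, which is why only the mean curl matters.

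*Proof of part 1* Let $\hat X$ be the continuous Euler scheme with step $2^{-j}$, so that $d\hat X_s=\alpha(\hat X_{\underline s})\,ds+dB_s$, where $\underline s$ is the last grid time not after $s$. By Girsanov's theorem, the relative entropy of $\mathbb Q$ with respect to the law of $\hat X$ is

$$\tfrac12E\int_0^1|\alpha(X_s)-\alpha(X_{\underline s})|^2ds\le C2^{-j}.$$

Pinsker's inequality gives

$$d_{TV}\big(\mathbb Q,\operatorname{law}\hat X\big)\le C2^{-j/2}.\tag{11}$$

The coefficients of $\hat X$ of level at least $j$ coincide with those of $B$.

List the scalar coefficients of $X$ as $y_1,y_2,\dots$ in order of increasing level. Let $\gamma=\mathcal N(0,1)$ and

$$\theta_i=d_{TV}\big(\operatorname{law}(y_i,y_{>i}),\ \gamma\otimes\operatorname{law}(y_{>i})\big).$$

We claim that, if $y_i=\xi_I^a(X)$ with $I$ of level $j$, then

$$\theta_i\le C|I|\,\big|E[\Omega(X_{s_I})]\big|+C|I|^{5/4}.\tag{12}$$

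It suffices to test against smooth functions $g(y,w)\in[0,1]$ with bounded derivatives, where $y$ stands for $y_i$ and $w$ for finitely many later coefficients. Let $\bar g(w)=\int g(y,w)\,\gamma(dy)$. Stein's equation $y\varphi-\partial_y\varphi=g-\bar g$ has the solution

$$\varphi(y,w)=e^{y^2/2}\int_y^\infty\big(g(v,w)-\bar g(w)\big)e^{-v^2/2}\,dv,$$

which satisfies $|\varphi|\le\sqrt{\pi/2}$ and $|\partial_y\varphi|\le2$ (Chen et al. 2011, Lemma 2.4). The first bound, applied to the derivatives of $g$, shows that $\nabla_w\varphi$ is also bounded. By Proposition 3, it remains to estimate $E[U(X)]$.

Both $U(X)$ and $U(\hat X)$ have $L^2$ norm $O(|I|)$. By Eq. 11 and the Cauchy–Schwarz inequality, their means differ by $O(|I|^{5/4})$. Next, $\varphi(\hat X)=\varphi(B)$, and $\hat X_{s_I}$ is a function of the grid increments of $B$ before $s_I$. Those increments are independent of the family consisting of $\int\Lambda_I\,dB$ and all coefficients of $B$ of level at least $j$. Consequently

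$$E[U(\hat X)]=\sum_bE\big[\Omega_{ab}(\hat X_{s_I})\big]\,E\Big[\varphi(B)\int\Lambda_I\,dB^b\Big]+O(|I|^{3/2}).$$

The second factor is $O(|I|)$. By Eq. 11, the first is $E[\Omega_{ab}(X_{s_I})]+O(|I|^{1/2})$. This proves Eq. 12.

For every $i$, couple $y_i$ maximally with a variable $\tilde y_i\sim\gamma$, conditionally on $y_{>i}$ and using fresh randomness. Then $P[\tilde y_i\ne y_i]=\theta_i$, and $\tilde y_i$ is independent of $(y_{>i},\tilde y_{>i})$. In particular, the level-$j$ block of $\tilde y$ is a standard Gaussian vector independent of the finer coefficients of $X$. Let $N_j$ be the number of places where it differs from the level-$j$ block of $y$. The map $s\mapsto E[\Omega(X_s)]$ is $\frac12$-Hölder, so Eq. 12 gives

$$E[N_j]\le C(\Theta+2^{-j/4}).\tag{13}$$

We now improve each of these block couplings. Apply Proposition 4 on the space of coefficient sequences of levels at least $j$. Take $\Delta$ to be the Hamming distance at level $j$ if the finer levels agree, and infinite otherwise. By Eq. 11 for $j$ and $j+1$, the two laws are within $C2^{-j/2}$ in total variation. We obtain a kernel which produces a standard Gaussian level-$j$ block from the coefficients of $X$ of levels at least $j$. This block is independent of the finer levels of $X$, satisfies Eq. 13, and also satisfies

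$$P[N_j>0]\le C2^{-j/2}.\tag{14}$$

Apply these kernels for all $j$, with independent randomness. Each new block is independent of all finer new blocks, so all the new coefficients are independent standard Gaussians. Together with an independent end point they define a Brownian motion $W$.

By Eq. 14 and the Borel–Cantelli lemma, $N\le3\sum_jN_j<\infty$ a.s. Finally,

$$E[N\wedge n]\le3\sum_{j\le2\log_2n}E[N_j]+n\sum_{j>2\log_2n}P[N_j>0]\le C(1+\Theta\log n).\qquad\square$$

*Proof of part 2* Choose $a\ne b$ with $\int_0^1|E[\Omega_{ab}(X_s)]|\,ds>0$. Let $I'$ be the left half of $I$, and put

$$\varphi=e^{-(\xi_I^a)^2/2}\sin\xi_{I'}^b,\qquad g_I=\xi_I^a\varphi-\frac{\partial\varphi}{\partial\xi_I^a}=2\xi_I^a\varphi.$$

The function $g_I$ is bounded and Lipschitz in the two coefficients, and $E[g_I(W)]=0$.

Apply Proposition 3. The relevant coefficients of $X$ and $B$ differ by $O(|I|^{1/2})$ in $L^2$. In $E[U(X)]$ we may thus replace $X$ by $B$, both in $\varphi$ and in the stochastic integral, with error $O(|I|^{3/2})$. The resulting factors are independent of $X_{s_I}$, and only coordinate $b$ contributes. Gaussian integration by parts gives

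$$E\Big[\varphi(B)\int\Lambda_I\,dB^b\Big]=\frac1{\sqrt{2e}}\int\Lambda_Ih_{I'}\,ds=-\frac{|I|}{16\sqrt e}.$$

Therefore

$$E[g_I(X)]=-\frac{|I|}{16\sqrt e}\,E[\Omega_{ab}(X_{s_I})]+O(|I|^{3/2}).$$

Let $F_J$ be the sum of $\pm g_I$ over all $I$ of level less than $J$, with signs making the leading terms non-negative. Each level contributes a Riemann sum, and the errors are summable. So, for large $J$,

$$E[F_J(X)-F_J(W)]\ge cJ.\tag{15}$$

We next bound the effect of a polygon on $F_J$. Put $\ell=2^{-J}$ and $M=M_\ell(X-W)$. Then $|F_J|\le C2^J$ and

$$|F_J(X)-F_J(W)|\le C\sum_{|I|\ge\ell}1\wedge|\xi_I(X-W)|.$$

Consider a linear piece of $X-W$ on $[u,v]$, of length $r$. Its slope has norm at most $M\sqrt{r+\ell}/r$, and it contributes its slope times $\int_u^vh_I\,ds$ to $\xi_I(X-W)$. That integral vanishes for all but two intervals at each level, and its modulus is at most $|I|^{-1/2}\min(r,|I|)$. With $r'=r\vee\ell$, the contribution for $|I|\ge\ell$ is thus at most

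$$\sqrt2\,M\min\Big(\sqrt{r'/|I|},\ \sqrt{|I|/r'}\Big).$$

These bounds decay geometrically away from the scale $r'$. Truncated at $1$, they sum to at most $C\log(2+M)$. Adding over the pieces,

$$|F_J(X)-F_J(W)|\le C\min\big\{2^J,\ (N+1)\log(2+M)\big\}.$$

By Eq. 8 for $X$ and $W$, we have $2^JP[M>J]\to0$ uniformly over couplings. Hence Eq. 15 gives

$$cJ\le C\log(2+J)\,\big(1+E[N\wedge2^J]\big)+o(1).$$

Taking $J=\lfloor\log_2n\rfloor$ completes the proof. □

The two parts locate the integrability threshold. For $p>0$, the quantity $N/\log^p(2+N)$, read as $\infty$ when $N=\infty$, is comparable to $\sum_{k\ge1}k^{-p-1}(N\wedge2^k)$. So, when $\Theta>0$, a coupling with $E[N/\log^p(2+N)]<\infty$ exists if and only if $p>1$.

If $\Omega(x)\ne0$, then $\Theta>0$ for every $t$. A non-gradient drift therefore forces $E[N]=\infty$ from some starting point, though not necessarily from all. For example, let $d=2$ and $\alpha(u)=(0,\cos u_1)$. Then $E[\Omega_{12}(X_s)]=-e^{-s/2}\sin x_1$. No coupling has bounded $N$, and a finite mean is possible exactly when $x_1\in\pi\mathbf Z$.

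## 6 Discussion

Under (C), a gradient diffusion needs only a deterministic number of corners to be matched with a Brownian motion, and over a short horizon it needs only one. For any other drift no deterministic bound is possible. The gradient assumption, which enters the Wiener–Poisson factorisation as a way to remove a stochastic integral, is thus equivalent to a property of the path law that mentions no algorithm.

The one-corner coupling is explicit, but its ingredients are integrals over path space. We do not claim that it gives an efficient simulation method. Whether layered Brownian bridges can be used to draw $(\zeta,\tau)$ at reasonable cost is a separate question.

Three quantitative points remain open here. The two bounds of Theorem 6 differ by a factor $\log\log n$. We have not determined how $\varepsilon_0$ depends on $d$. Finally, Example 2 shows that the growth restriction in (C) cannot simply be dropped, but we do not know whether Theorem 3 needs the second derivative of the drift.

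## References

- I. Benjamini and S. Lee, "Conditioned diffusions which are Brownian bridges," *Journal of Theoretical Probability* vol. 10 pp. 733–736, 1997.
- A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli* vol. 12 pp. 1077–1098, 2006.
- A. Beskos, O. Papaspiliopoulos, and G. O. Roberts, "A factorisation of diffusion measure and finite sample path constructions," *Methodology and Computing in Applied Probability* vol. 10 pp. 85–104, 2008.
- A. Beskos and G. O. Roberts, "Exact simulation of diffusions," *Annals of Applied Probability* vol. 15 pp. 2422–2444, 2005.
- J. Blanchet, J. Jin, and H. Liu, "Exact simulation of multivariate diffusions and bridges," arXiv:2610.11330, 2026.
- J. Blanchet and F. Zhang, "Exact simulation for multivariate Itô diffusions," *Advances in Applied Probability* vol. 52 pp. 1003–1034, 2020.
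- L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer: Heidelberg, 2011.
- N. Chen and Z. Huang, "Localization and exact simulation of Brownian motion-driven stochastic differential equations," *Mathematics of Operations Research* vol. 38 pp. 591–616, 2013.
- J. M. C. Clark, "A local characterization of reciprocal diffusions," in *Applied Stochastic Analysis*, Stochastics Monographs vol. 5, Gordon and Breach: New York, 1991.
- P. K. Friz and M. Hairer, *A Course on Rough Paths*, Springer: Cham, 2014.
- K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," *Annals of Probability* vol. 24 pp. 857–866, 1996.
- G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics vol. 1206 pp. 167–241, Springer: Berlin, 1986.
- M. Pollock, A. M. Johansen, and G. O. Roberts, "On the exact and ε-strong simulation of (jump) diffusions," *Bernoulli* vol. 22 pp. 794–856, 2016.
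- S. Roelly and M. Thieullen, "Duality formula for the bridges of a Brownian diffusion: application to gradient drifts," *Stochastic Processes and their Applications* vol. 115 pp. 1677–1700, 2005.
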